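# A Short Proof that Geometric Patterns Can Be Learned from Noisy Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldman and Scott (1999) gave sample bounds for PAC learning one-dimensional geometric patterns in polynomial time under random classification noise of any rate below 1/2. We obtain their guarantee, with a smaller sample, from a five-line algorithm and three short lemmas. For each possible number of accepted examples, the algorithm keeps the hypothesis that best fits the noisy labels. It uses no cutoffs and no estimate of the noise rate. We also show that some change of algorithm is necessary, because the original procedure, as printed, can fail.

**Keywords:** PAC learning, classification noise, geometric patterns, Hausdorff metric

## 1. Introduction

We study how to learn an unknown pattern of at most $k$ points on the real line. An example is a set of at most $n$ points, and it is positive when its Hausdorff distance from the pattern is at most one. The learner sees each label only after it has been flipped with some unknown probability $\eta<1/2$.

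The problem comes from robot navigation. A robot can reduce a panoramic image to the positions at which the light intensity changes sharply. Recognizing a landmark then amounts to recognizing a pattern, and the training data will contain mistakes.

The main theorem of Goldman and Scott (1999, Theorem 3) asserts that this problem can be solved in polynomial time, from a sample whose size depends on $n$ only through $\log n$. Our main result is a simpler proof of that guarantee. The only outside results it uses are Hoeffding's inequality and the Vapnik–Chervonenkis inequality.

The proof rests on one observation. If two hypotheses accept equally many examples, then the one with fewer errors has both fewer false positives and fewer false negatives. A covering algorithm that compares only such hypotheses never has to measure the two kinds of error separately. Total errors, in turn, can be compared directly on noisy labels.

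Goldman and Scott state their theorem for a particular procedure, *Learn-Pattern*. We keep their concept class, noise model and sample bounds, but replace the procedure. The Appendix gives a noise-free distribution on which the printed procedure has error above $\epsilon$, so any proof must alter it.

Section 2 gives the background, and Section 3 defines the concept class. Section 4 discusses earlier work. Section 5 presents our algorithm and proves the theorem. Section 6, which that proof does not need, shows how to return a hypothesis in the exact form used by Goldman and Scott. Section 7 concludes.

## 2. Background

### 2.1. PAC learning with classification noise

We use the model of Valiant (1984) with the noise process of Angluin and Laird (1988). Concepts and hypotheses are sets of instances, and a set *accepts* its members. Instances $X_1,\dots,X_m$ are drawn independently from an unknown distribution $\mathcal D$. The label $y_i\in\{0,1\}$ tells whether $X_i$ belongs to the target concept $C$, except that each label is flipped independently with probability $\eta$. The words *positive* and *negative* always refer to membership in $C$.

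The learner is given $n$, $k$, numbers $\epsilon,\delta\in(0,1)$, and a bound $\eta_b$ with $\eta\le\eta_b<1/2$. With probability at least $1-\delta$, it must return a polynomially evaluatable hypothesis $h$ whose error $\operatorname{err}(h)=\mathcal D(h\triangle C)$ is at most $\epsilon$. As in the earlier work, operations on real numbers have unit cost. Logarithms inside $O(\cdot)$ are taken to be at least 1.

### 2.2. Two standard inequalities

**Theorem 1 (Hoeffding, 1963).** *If $Z$ is a sum of $j\ge1$ independent random variables, each confined to an interval of length $b$, then for $\lambda>0$,*
$$\Pr[\,|Z-\mathrm E Z|>\lambda\,]\le 2e^{-2\lambda^2/(jb^2)}.$$

**Theorem 2 (Vapnik & Chervonenkis, 1971; in the form of Devroye, Györfi, & Lugosi, 1996, Theorem 12.5).** *Suppose that a class of sets labels any $m$ instances in at most $N$ ways. Then, except with probability $8Ne^{-m\lambda^2/32}$, every set in the class has frequency within $\lambda$ of its probability on a random sample of size $m$.*

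The usual measurability condition for Theorem 2 holds here, since our sets are defined by finitely many linear inequalities in finitely many real parameters.

## 3. The class of one-dimensional geometric patterns

An *instance* is a nonempty set of at most $n$ reals, and a *pattern* is a finite set of reals. Call two reals *near* if their distance is at most 1. The concept $C_P$ of a pattern $P$ accepts $X$ when every point of $P$ is near a point of $X$ and every point of $X$ is near a point of $P$. The target is $C=C_P$ for some $P$ with at most $k$ points, where $k\ge1$.

**Definition 1.** For $-\infty\le a\le b\le+\infty$, the *test* $G(a,b)$ accepts $X$ when

1. each of $a,b$ that is finite is near a point of $X$, and
2. no $x\in X$ satisfies $a+1<x<b-1$.

Let $P=\{p_1<\dots<p_j\}$, and put $p_0=-\infty$ and $p_{j+1}=+\infty$. A real $x$ is near no point of $P$ exactly when $p_i+1<x<p_{i+1}-1$ for some $i$. Therefore
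$$C_P=G(p_0,p_1)\cap G(p_1,p_2)\cap\dots\cap G(p_j,p_{j+1}).\tag{1}$$

## 4. Earlier covering algorithms

Goldberg and Goldman (1994) and Goldberg, Goldman, and Scott (1996) observed that a negative example either misses a target point or has a point in one of $k+1$ gaps. They used this to cover the negative examples greedily. Equation (1) restates their observation. Goldman, Kwek, and Scott (1997) mapped discretized patterns to Boolean attributes and applied Winnow.

Goldman and Scott (1999) treated two-sided classification noise. Their theorem claims error at most $\epsilon$, with probability at least $1-\delta$, from $O(\frac k\epsilon\log\frac1\delta+\frac{Dk}\epsilon\log\frac k\epsilon)$ unlabeled examples and
$$O\!\left(\frac{Dk^2}{\epsilon^2(1-2\eta_b)^2}\left(\log\frac{k}{\epsilon(1-2\eta_b)}+\log\frac1\delta\right)\right)\tag{2}$$
noisy labeled examples, where
$$D=k^2\log n\cdot\log\frac1\epsilon\cdot\left(\log k+\log\log\frac1\epsilon\right).$$
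Their argument builds a base pattern by sliding points, edits it in five ways, and bounds the VC dimension of four families of statistical queries. It then invokes the simulation theorem of Aslam and Decatur (1998), which involves a search over noise rates. We know of no later proof of the theorem.

The closest alternative is to combine (1) with Kearns's (1998) statistical query version of Haussler's (1988) algorithm for short conjunctions. That route also screens candidates by a cutoff on their false negative rates. It therefore still needs the simulation of statistical queries and the search over noise rates. Our proof needs neither of these, and it has no screening stage.

We borrow three further ideas. Comparing hypotheses by their disagreements with noisy labels is due to Angluin and Laird (1988). That such comparisons become sharper as the error shrinks is also well known (see Massart & Nédélec, 2006). Keeping one solution for each value of a second objective, and following a greedy solution through this collection by induction, is the method used by Friedrich et al. (2010) for set cover. Qian et al. (2017) study that method with noisy objectives. What we add is the choice of the number of accepted examples as the second objective, and the resulting analysis.

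## 5. A simpler noise-tolerant learning algorithm

### 5.1. Details of the algorithm

Put
$$r=k+1,\qquad \rho=1-\frac1{4r},\qquad \tau=\frac{\epsilon}{64r}.$$
Let $T$ be the least integer with $\rho^{2T}\le\epsilon/4$. Since $\rho^2\le e^{-1/(2r)}$, we have $T\le\lceil 2r\ln(4/\epsilon)\rceil$.

The algorithm draws $m$ noisy examples, with $m$ specified below. As $x$ ranges over the points of the sample instances, the numbers $x\pm1$ cut the line into open intervals. Let $A$ consist of these numbers, one point from each of the intervals, and $\pm\infty$. Then $|A|\le4nm+3\le7nm$. Let $\mathcal G$ be the set of tests $G(a,b)$ with $a,b\in A$.

The *count* of a hypothesis $h$ is the number of indices $i$ with $X_i\in h$. Let $d(h)$ be the fraction of the observed labels with which $h$ disagrees.

> **Cover-By-Count**
>
> 1. Let $L_0$ contain only the hypothesis that accepts everything.
> 2. For $t=0,\dots,T-1$, perform Lines 3 and 4.
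> 3. Form all intersections $h\cap G$ with $h\in L_t$ and $G\in\mathcal G$.
> 4. For each count that occurs, put into $L_{t+1}$ one intersection of that count with least $d$.
> 5. Return a member of $L_T$ with least $d$.

### 5.2. Proof of correctness

We can now state our main result.

**Theorem 3.** *For a sample size*
$$m=O\!\left(\frac{k^2}{\epsilon^2(1-2\eta_b)^2}\left(k\log\frac1\epsilon\cdot\log\frac{nk}{\epsilon(1-2\eta_b)}+\log\frac1\delta\right)\right),$$
*Cover-By-Count runs in time polynomial in $n$ and $m$. For every target, every distribution and every noise rate $\eta\le\eta_b<1/2$, its output has error at most $\epsilon$ with probability at least $1-\delta$.*

Since $\log(nz)=O(\log n\cdot\log z)$, this bound is smaller than (2) by a factor of order at least $k$. No unlabeled sample is needed.

We first show that the finite set $\mathcal G$ suffices (Lemma 1). Next we show that a comparison by $d$ is nearly a comparison by true error (Lemma 2). Finally, we show that every list $L_t$ contains a good hypothesis (Lemma 3).

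Let $\mathcal H$ be the class of intersections of at most $T+r$ tests, and put $N=(7nm)^{2(T+r)}$. (The extra $r$ tests are used only in Section 6.)

**Lemma 1.** *On any sample of size $m$, the target agrees with $C_{P'}$ for some pattern $P'\subseteq A$ of at most $k$ points. Moreover, $\mathcal H$ labels the sample in at most $N$ ways.*

**Proof:** Round each real that is not a cut point to the chosen point of its interval. Rounding is monotone and preserves every comparison with a number $x\pm1$. These comparisons determine which sample instances a pattern or a test accepts. So we may take $P'$ to be the rounded target, and every test agrees on the sample with a member of $\mathcal G$. Finally, $|\mathcal G|\le(7nm)^2$, and any intersection can be padded to length $T+r$ with the always true test $G(+\infty,+\infty)$. □

We now fix the sample size. Put
$$K=\frac{2}{\tau^2(1-2\eta_b)^2},\qquad M=2K(T+r),\qquad m=\left\lceil 2M\ln(14nM)+2K\ln\frac{10}\delta\right\rceil .$$
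This $m$ has the order stated in Theorem 3. From $\ln m\le m/(2M)+\ln(2M)$ we get $M\ln(7nm)+K\ln(10/\delta)\le m$, which is to say
$$10Ne^{-m/K}\le\delta.\tag{3}$$

Let $\mathrm{FP}(h)$ be the fraction of the sample that is negative but accepted by $h$. Let $\mathrm{FN}(h)$ be the fraction that is positive but rejected by $h$. Put $e(h)=\mathrm{FP}(h)+\mathrm{FN}(h)$. These quantities use the true labels and appear only in the analysis. Write $\gamma=1-2\eta$.

**Lemma 2.** *With probability at least $1-\delta$, the following hold for all $g,h\in\mathcal H$.*

(a) $\operatorname{err}(h)\le e(h)+\epsilon/4$.

(b) *If $d(h)\le d(g)$, then $\sqrt{e(h)}\le\sqrt{e(g)}+\tau$.*

**Proof:** Apply Theorem 2 to the sets $h\triangle C$. By Lemma 1, (a) fails with probability at most $8Ne^{-m\epsilon^2/512}\le8Ne^{-m/K}$.

For (b), fix the instances, so that only the flips are random. The quantity $m(d(h)-d(C))$ is a sum over the $m\,e(h)$ examples on which $h$ and $C$ differ. A term is $-1$ if its label was flipped and $+1$ otherwise, so it has mean $\gamma$. By Theorem 1,
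$$|d(h)-d(C)-\gamma e(h)|\le\gamma\tau\sqrt{e(h)}\tag{4}$$
except with probability $2e^{-m\gamma^2\tau^2/2}\le2e^{-m/K}$. (If $e(h)=0$, then (4) is trivial.) By Lemma 1, (4) holds throughout $\mathcal H$ except with probability $2Ne^{-m/K}$. In that case $d(h)\le d(g)$ implies
$$e(h)-e(g)\le\tau\left(\sqrt{e(h)}+\sqrt{e(g)}\right).$$
Dividing by the sum of the square roots gives (b), which is trivial if that sum is zero. By (3), the two failure probabilities total at most $\delta$. □

**Lemma 3.** *Suppose that Lemma 2(b) holds. Then for $0\le t\le T$, some $h\in L_t$ satisfies*
$$\mathrm{FP}(h)\le\rho^{2t}\qquad\text{and}\qquad \mathrm{FN}(h)\le(2-\rho^t)\,\frac\epsilon8 .$$

**Proof:** The claim is clear for $t=0$. Let $h$ satisfy it for some $t<T$, and write $u=\rho^t$. By the choice of $T$ we have $\epsilon<4u^2\le4u$. In particular $\tau\le u$.

By Lemma 1 and (1), the target agrees on the sample with an intersection of at most $r$ tests from $\mathcal G$. Each of these tests accepts all positive examples in the sample, and one of them rejects at least a $1/r$ fraction of the false positives of $h$. Let $g$ be the intersection of $h$ with that test. Then
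$$\mathrm{FN}(g)=\mathrm{FN}(h),\qquad \mathrm{FP}(g)\le\left(1-\frac1r\right)u^2,\qquad e(g)\le u^2+\frac\epsilon4\le2u^2 .$$

Line 4 keeps some $h'$ that has the same count as $g$ and satisfies $d(h')\le d(g)$. The count of a hypothesis equals the number of positive examples plus $m(\mathrm{FP}-\mathrm{FN})$. So in passing from $g$ to $h'$, both $\mathrm{FP}$ and $\mathrm{FN}$ change by the same amount. By Lemma 2(b), this amount is
$$\frac{e(h')-e(g)}2\le\tau\sqrt{e(g)}+\frac{\tau^2}2\le\left(\sqrt2+\frac12\right)\tau u\le\frac{\epsilon u}{32r}.$$
Using $\epsilon\le4u$ in the first line below, we conclude that
$$\mathrm{FP}(h')\le\left(1-\frac1r+\frac1{8r}\right)u^2\le\left(1-\frac1{2r}\right)u^2\le(\rho u)^2,$$
$$\mathrm{FN}(h')\le(2-u)\frac\epsilon8+\frac{\epsilon u}{32r}=(2-\rho u)\frac\epsilon8 .$$
Thus $h'$ satisfies the claim for $t+1$. □

**Proof [Theorem 3]:** Assume the conclusions of Lemma 2. By Lemma 3, some $g\in L_T$ has $e(g)\le\epsilon/2$. The output $h$ has $d(h)\le d(g)$, so Lemma 2(b) gives
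$$e(h)\le\left(\sqrt{\epsilon/2}+\tau\right)^2\le\frac{3\epsilon}4 .$$
By Lemma 2(a), $\operatorname{err}(h)\le\epsilon$.

Each of the $T\le m$ rounds evaluates at most $(m+1)(7nm)^2$ intersections of at most $T$ tests on the sample. So the running time is polynomial, as is the time to evaluate the output. □

## 6. A modification that outputs patterns

The hypotheses of Goldman and Scott are intersections of at most $4(k+1)\ln\frac{80}{39\epsilon}$ patterns, each with at most $3k+1$ points. The learning model does not demand this form, but we can meet it. Like the earlier covering algorithms, we edit a single base pattern.

**Corollary 1.** *For $\epsilon\le1/2$, the guarantee of Theorem 3 can be achieved with a hypothesis that is an intersection of at most $4(k+1)\ln(2/\epsilon)$ patterns, each with at most $k+2$ points.*

**Proof:** Choose $m$ with $\delta/2$ in place of $\delta$. For each $\theta\in\{0,1/m,\dots,1\}$, give each $G\in\mathcal G$ the weight
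$$w_\theta(G)=\frac1m\sum_{i:\,X_i\notin G}(y_i-\theta).$$
Let $Q_\theta\subseteq A$ be a pattern of at most $k$ points whose tests in (1) have least total weight. This is a shortest path from $-\infty$ to $+\infty$ with at most $r$ edges in an acyclic graph on $A$, so dynamic programming finds it. Run *Cover-By-Count* with $L_0$ consisting of the concepts $C_{Q_\theta}$. All hypotheses formed lie in $\mathcal H$.

For the error bound, only the case $t=0$ of Lemma 3 needs a new proof. Given the instances, $w_\eta(G)$ has mean $\gamma\,\mathrm{FN}(G)$. By Theorem 1, all these weights are within $\gamma\tau/2$ of their means, except with probability $2Ne^{-m/K}\le\delta/2$. Take $\theta$ within $1/m$ of $\eta$. Since $1/m\le1/K\le\gamma\tau/2$,
$$|w_\theta(G)-\gamma\,\mathrm{FN}(G)|\le\gamma\tau\qquad\text{for all }G\in\mathcal G .$$
The tests of the rounded target have no false negatives, so their total weight is at most $r\gamma\tau$. The total weight of $Q_\theta$ is no larger. Summing over its tests gives $\mathrm{FN}(C_{Q_\theta})\le2r\tau\le\epsilon/8$, as required.

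The output is the intersection of some $C_Q$, where $|Q|\le k$, with $T$ tests. For each such test $G(a,b)$, form $Q'$ from $Q$ by deleting the points strictly between $a$ and $b$ and inserting those of $a,b$ that are finite. We claim that
$$C_Q\cap G(a,b)=C_Q\cap C_{Q'} .$$
By construction, $C_{Q'}\subseteq G(a,b)$. Conversely, let $X\in C_Q\cap G(a,b)$. Every point of $Q'$ is near a point of $X$, and every $x\in X$ is near some $q\in Q$. If $q$ was deleted, then $a-1<x<b+1$. Since $x\notin(a+1,b-1)$, it is then near $a$ or $b$. Hence $X\in C_{Q'}$, and the claim follows.

The output is thus an intersection of $T+1$ patterns of at most $k+2$ points. Finally, $T+1\le2r\ln(4/\epsilon)+2\le4r\ln(2/\epsilon)$, because $r\ge2$ and $\epsilon\le1/2$. □

## 7. Concluding remarks

*Cover-By-Count* reads the labels only through $d$, so it also has a statistical query form. Replace $d(h)$ by an estimate of $\operatorname{err}(h)$ with additive error at most $\tau^2/4$. By Theorem 2, an unlabeled sample of polynomial size makes $|e(h)-\operatorname{err}(h)|\le\tau^2/4$ throughout $\mathcal H$, with probability at least $1-\delta$. Then $d(h)\le d(g)$ implies $e(h)\le e(g)+\tau^2$. Both parts of Lemma 2 follow, and the rest of the proof is unchanged.

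We have not optimized the running time or run experiments. Goldman and Scott found that one of their cutoffs needed careful tuning in practice. It would be interesting to see how an algorithm with no cutoffs performs on landmark data.

## Appendix

Here we show that *Learn-Pattern* (Goldman & Scott, 1999, figure 5) can fail as printed. Nothing above depends on this.

Let $S$ be the set of points in its unlabeled sample, and let $\Delta>0$ be smaller than every gap in $S$. A pattern *covers* the reals that are near its points. The procedure has three stages.

1. It builds a pattern $H_+$ by repeatedly adding $p+1$, where $p$ is the leftmost uncovered point of $S$. (It does otherwise only if many positive examples have no point near $p+1$, which will not happen below.)
2. Its candidates are $H_+$, certain one-point extensions of $H_+$, and the following patterns. For $x<x'$ in $S$ such that $H_+$ meets $[x-1+\Delta,\,x'+1-\Delta]$, delete the points of $H_+$ in that interval and add $x-1$, $x'+1$, or both. A candidate is kept if its additional false negative error, estimated with relative error $1/3$, is at most $\epsilon/(30k)$.
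3. It repeatedly intersects its hypothesis with the kept candidate that removes the most false positive error, estimated with relative error $1/3$. It stops after $4(k+1)\ln\frac{80}{39\epsilon}$ rounds, or once the false positive error, estimated with relative error $1/9$, is at most $4\epsilon/9$.

A query may instead report that its value is below a threshold, and the value is then treated as small. Every threshold is at most $\epsilon/2$.

Take $k=4$, $n=206$, $\eta=\eta_b=0$, $\epsilon=5^{-200}$, and the target $\{0,9,19,29\}$. For $1\le i\le200$ and $1\le j\le3$, put
$$B=\left\{0,\tfrac1{200},\tfrac2{200},\dots,1\right\}\cup\{10,20,30\},\qquad z_i=\frac{i-1/2}{200},\qquad v_j=10j+1 .$$
Let $\mathcal D$ be the following distribution.

| Instance | Label | Probability |
|---|---|---|
| $B\cup\{z_i\}$ | positive | $\epsilon/160$ |
| $B\cup\{z_i,v_j\}$ | negative | $5^{-i}$ |
| $B$ | positive | the remainder, which exceeds $1/5$ |

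**Proposition 1.** *If $S$ contains every point of these instances and all queries are answered within their tolerances, then Learn-Pattern returns a hypothesis with error at least $5\epsilon/4$.*

There are 801 instances, each of probability at least $\epsilon/160$. Both conditions therefore hold with probability close to 1 at the prescribed sample sizes, and at all larger ones.

**Proof:** Every instance contains $B$. So Stage 1 gives $H_+=\{1,11,21,31\}$, which accepts all of the instances. A candidate that rejects $B$ has additional false negative error above $1/5$ and is discarded. Hence a kept candidate rejects an instance exactly when it leaves one of its points uncovered.

The points of $S$ left uncovered by a candidate are consecutive in $S$. Indeed, the deletion uncovers a consecutive run inside $(x-2,x'+2)$, and the added points cover an initial or a final part of that run. Any two points of $S\setminus B$ have a point of $B$ between them. So a kept candidate leaves at most one point of $S$ uncovered.

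Taking $x=(i-1)/200$ and $x'=i/200$, and adding both points, gives a candidate that leaves only $z_i$ uncovered. It is kept, since its estimate is at most $\frac43\cdot\frac{\epsilon}{160}=\frac{\epsilon}{30k}$.

Let $1\le i\le200$, and suppose that the first $i-1$ rounds of Stage 3 have excluded exactly $z_1,\dots,z_{i-1}$. The false positive error is at least $3\cdot5^{-i}\ge3\epsilon$, and the round limit exceeds 200, so the loop continues. Excluding $z_i$ removes error $3\cdot5^{-i}$, which is estimated as at least $2\cdot5^{-i}$. Any other choice removes less than $\frac54\cdot5^{-i}$, which is estimated as less than $\frac53\cdot5^{-i}$. So round $i$ excludes $z_i$.

After 200 rounds, every positive instance $B\cup\{z_i\}$ is rejected. The error is then at least $200\epsilon/160=5\epsilon/4$. □

The published proof charges all additional false negative error to at most $2k$ patterns, by treating the positive examples lost at each end of a target interval as nested sets. In this example the 200 sets of lost examples are disjoint.
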